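# A Short Proof of the Horizon-Fair Regret Bound for Virtualized O-RAN Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslan, Iosifidis, Ayala-Romero, Garcia-Saavedra and Costa-Perez bound the two-sided long-term fairness regret of an optimistic policy that assigns base station loads to servers. We give a short, self-contained proof of their theorem, for the same policy and under the same assumptions. One induction, closed by the Cauchy–Schwarz inequality in the plane, handles all three learners of the policy. Two tangent inequalities then yield the fairness bound. The theorem is false with its printed constants, so we prove it with corrected ones and show that both corrections are necessary.

## 1 Introduction

### 1.1 Background & Motivation

The controller of a virtualized radio access network splits the load of $I$ base stations among $J$ servers before it knows the resulting throughput and energy savings. Aslan et al. [1] ask that the time averages of both be fairly distributed. Their policy runs three copies of optimistic Follow The Regularized Leader (OFTRL): one for the assignment $x_t\in\mathcal X$, and one for each of two dual vectors $\theta_t\in\Theta$ and $\phi_t\in\Phi$. Their main theorem [1, Sec. 4.2] bounds the fairness regret by

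$$
\mathcal R_T\le \frac{C_{\mathcal X}E^x_T+C_\Theta E^\theta_T+C_\Phi E^\phi_T}{T}
+\frac1T\sum_{t=1}^T(\theta_t-\bar\theta)^\top u_t(x^\star)
+\frac1T\sum_{t=1}^T(\phi_t-\bar\phi)^\top h_t(x^\star). \tag{1}
$$

Here $E^x_T,E^\theta_T,E^\phi_T$ are the accumulated prediction errors of the learners. All symbols are defined in Sec. 3.

The published argument has several layers. For each regularizer, it takes two stability estimates from a general OFTRL theorem [7], merges them through a harmonic mean, and sums the result with an inequality from [11]. It then passes to fairness through conjugate proxy functions, Jensen's inequality and biconjugation. We show that these layers can be removed.

### 1.2 Methods & Contributions

OFTRL chooses its $t$-th action knowing only the past error $E_{t-1}$, while the bound involves $E_t=(E_{t-1}^2+\epsilon_t^2)^{1/2}$. This lag causes most of the work in earlier proofs. We view $E_t$ as the length of the planar vector $(E_{t-1},\epsilon_t)$, and one use of Cauchy–Schwarz then absorbs the lag. Our contributions are the following.

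- We prove a single OFTRL lemma, by a three-line induction, that serves both regularizers. It needs no auxiliary iterates, case split or summation lemma.
- We deduce (1) from two tangent inequalities, without conjugates or proxy functions.
- We correct the constants as in the table below, and give counterexamples to the printed ones.

| Coefficient | Printed in [1] | Proved here, same policy |
|---|---|---|
| $C_{\mathcal X}$ | $\frac{\sqrt2 I}{\eta}+\frac{\eta I\log J}{2}$ | $\frac{2I}{\eta}+\frac{\eta I\log J}{2}$ |
| $C_\Theta$ (likewise $C_\Phi$) | $4\sqrt2\,D_\Theta$ | $\big(1+\sqrt2\,\frac{\rho+1}{\rho-1}\big)D_\Theta$, with $\rho=(u_{max}/u_{min})^\alpha$ |

Our $C_{\mathcal X}$ is the best possible for every $I$ and every even $J$. Our $C_\Theta$ is smaller than the printed one when $\rho\ge2$, and its growth as $\rho\to1$ is unavoidable. If the dual regularizer is centered inside $\Theta$ rather than at the origin, we obtain $(1+\sqrt2)D_\Theta$ for every $\rho$.

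**Notation.** We write $\ell_{1:t}=\ell_1+\dots+\ell_t$, with empty sums equal to zero. The probability simplex in $\mathbb R^J$ is $\Delta$, the all-ones vector is $\mathbf 1$, and $D_\Theta,D_\Phi$ are Euclidean diameters. Powers and exponentials of vectors act coordinatewise.

**Outline of Paper.** Sec. 2 discusses earlier work and Sec. 3 recalls the model and the policy. Sec. 4 contains the proof. Sec. 5 states the counterexamples, on which the proof does not depend. The Appendix verifies them and reproves the one classical entropy inequality that we use.

## 2 Literature Review

### 2.1 Long-term Fairness

Agrawal and Devanur [3] use conjugates to optimize a concave function of time averages. Si Salem, Iosifidis and Neglia [2] develop this approach for $\alpha$-fairness against an adversary. The split into primal regret, dual regret and a residual term is theirs, and [1] adds predictions and a second fairness criterion. The tutorial [4] also presents the policy through conjugates, and a recent related reduction [5] relies on them as well. We keep the split of [2] and shorten its derivation: our tangent inequalities are the primal form of the two facts about conjugates that it needs.

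### 2.2 Optimistic & Scale-free Learning

OFTRL is due to Rakhlin and Sridharan [6], and Mohri and Yang [7] give adaptive versions. The closest predecessor of our Lemma 1 is Theorem 1 of Orabona and Pál [8], which treats the same regularization schedule without predictions. Its proof uses Bregman divergences of conjugates, two stability estimates and two summation lemmas. The harmonic-mean argument in [1] follows Orabona [9]. Recent analyses, such as [10], also start from a general FTRL regret decomposition.

Our induction uses the newest iterate as the comparator for the earlier slots. This is the be-the-leader idea of Kalai and Vempala [12]. What we add is the planar Cauchy–Schwarz step that closes the induction, which we have not seen elsewhere. The refinement of Pinsker's inequality that we use goes back to Kullback [13]; see also [14]. The gain sequence in Proposition 1 adapts the lower-bound constructions of Gravin, Peres and Sivan [15].

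## 3 System Model and Fairness Regret

### 3.1 Model & Problem Statement

An assignment is a matrix $x\in\mathcal X=\Delta^I$, whose row $x^{(i)}$ splits the load of station $i$. After $x_t$ is chosen, an adversary reveals concave utilities $u_{it}:\mathcal X\to[u_{min},u_{max}]$ for $i\le I$ and concave savings $h_{jt}:\mathcal X\to[h_{min},h_{max}]$ for $j\le J$. Both ranges lie in $(0,\infty)$. We collect these functions in vectors $u_t$ and $h_t$. Their gradients may be replaced by supergradients throughout.

For $\alpha\ge0$, the fairness function is $F_\alpha(v)=\sum_i (v_i^{1-\alpha}-1)/(1-\alpha)$, read as $\sum_i\log v_i$ when $\alpha=1$. It is concave, with $\nabla F_\alpha(v)=v^{-\alpha}$. For a benchmark $x^\star\in\mathcal X$, put

$$
\bar u=\frac1T\sum_{t=1}^Tu_t(x_t),\qquad \bar u^\star=\frac1T\sum_{t=1}^Tu_t(x^\star),
$$

and define $\bar h,\bar h^\star$ likewise. Given $\alpha,\beta\ge0$, the fairness regret is

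$$
\mathcal R_T=F_\alpha(\bar u^\star)-F_\alpha(\bar u)+F_\beta(\bar h^\star)-F_\beta(\bar h).
$$

We bound it for every sequence of functions and every $x^\star$. This covers the worst-case sequence and the best benchmark in hindsight, as used in [1].

### 3.2 Assignment Policy

The dual vectors range over the boxes

$$
\Theta=[-u_{min}^{-\alpha},-u_{max}^{-\alpha}]^I,\qquad \Phi=[-h_{min}^{-\beta},-h_{max}^{-\beta}]^J,
$$

and $\bar\theta,\bar\phi$ denote their averages over the $T$ slots. For now, assume that neither box is a single point. After slot $t$ the policy computes

$$
\begin{aligned}
g_t&=-\sum_i\theta_{it}\nabla u_{it}(x_t), &\qquad \kappa_t&=(-\theta_t)^{-1/\alpha}-u_t(x_t),\\
w_t&=-\sum_j\phi_{jt}\nabla h_{jt}(x_t), & \mu_t&=(-\phi_t)^{-1/\beta}-h_t(x_t).
\end{aligned}
$$

These are the gradients of the proxy functions of [1]. (The expanded formulas for $\kappa_t,\mu_t$ there carry a stray minus sign. We follow their definition as gradients, which agrees with [2].)

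Predictions are arbitrary and are marked with a tilde. The accumulated errors are

$$
E^x_t=\Big(\sum_{\tau\le t}\|g_\tau+w_\tau-\tilde g_\tau-\tilde w_\tau\|_\infty^2\Big)^{1/2},\quad
E^\theta_t=\Big(\sum_{\tau\le t}\|\kappa_\tau-\tilde\kappa_\tau\|_2^2\Big)^{1/2},\quad
E^\phi_t=\Big(\sum_{\tau\le t}\|\mu_\tau-\tilde\mu_\tau\|_2^2\Big)^{1/2}.
$$

With $\eta=\min\{1/2,(2\sqrt2/\log J)^{1/2}\}$, the regularizers are

$$
r(z)=\frac\eta2\Big(\log J+\sum_jz_j\log z_j\Big),\qquad
q_\Theta(\theta)=\frac{\sqrt2}{D_\Theta}\|\theta-\theta^\circ\|_2^2,\qquad
q_\Phi(\phi)=\frac{\sqrt2}{D_\Phi}\|\phi-\phi^\circ\|_2^2 .
$$

In slot $t\ge1$ the policy selects, breaking ties arbitrarily,

$$
\begin{aligned}
x_t&\in\arg\min_{x\in\mathcal X}\Big\{E^x_{t-1}\sum_ir(x^{(i)})-(g_{1:t-1}+w_{1:t-1}+\tilde g_t+\tilde w_t)^\top x\Big\},\\
\theta_t&\in\arg\min_{\theta\in\Theta}\big\{E^\theta_{t-1}\,q_\Theta(\theta)+(\kappa_{1:t-1}+\tilde\kappa_t)^\top\theta\big\},\\
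\phi_t&\in\arg\min_{\phi\in\Phi}\big\{E^\phi_{t-1}\,q_\Phi(\phi)+(\mu_{1:t-1}+\tilde\mu_t)^\top\phi\big\}.
\end{aligned}\tag{2}
$$

Algorithm 1 of [1], which we call the *original policy*, has centers $\theta^\circ=0$ and $\phi^\circ=0$. It starts from arbitrary points and has no predictions for slot 1. This is the case of (2) in which the first predictions are zero.

## 4 Learning Algorithms and Regret Bound

### 4.1 OFTRL Algorithms

The following lemma covers all three learners. Condition (i) says that the OFTRL objective grows away from its minimizer, and condition (ii) says how much growth suffices.

**Lemma 1.** *Let $\mathcal Z\subseteq\mathbb R^n$ and $R:\mathcal Z\to[0,\infty)$, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Given vectors $\ell_t,\tilde\ell_t$ and numbers $\epsilon_t\ge\|\ell_t-\tilde\ell_t\|_*$, put*

$$
E_t=(\epsilon_1^2+\dots+\epsilon_t^2)^{1/2},\qquad L_t(z)=E_{t-1}R(z)+(\ell_{1:t-1}+\tilde\ell_t)^\top z .
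$$

*Suppose that points $z_t\in\mathcal Z$, a function $\omega$ and a constant $K\ge0$ satisfy, for all $t$ and all $z\in\mathcal Z$, with $d=\|z-z_t\|$,*

$$
\text{(i)}\ \ L_t(z)-L_t(z_t)\ge E_{t-1}\,\omega(d),\qquad\qquad \text{(ii)}\ \ d^2+\omega(d)^2\le2K\omega(d).
$$

*Then, for all $t\ge0$ and $z\in\mathcal Z$,*

$$
A_t(z):=\sum_{\tau\le t}\ell_\tau^\top(z_\tau-z)\le\big(K+R(z)\big)E_t .
$$

*Proof.* Both sides vanish at $t=0$. For $t\ge1$, apply the induction hypothesis at the point $z_t$, together with (i):

$$
\begin{aligned}
A_t(z)&=A_{t-1}(z_t)+(\ell_{1:t-1}+\tilde\ell_t)^\top(z_t-z)+(\ell_t-\tilde\ell_t)^\top(z_t-z)\\
&\le\big(K+R(z_t)\big)E_{t-1}+\big(R(z)-R(z_t)-\omega(d)\big)E_{t-1}+d\,\epsilon_t\\
&=R(z)E_{t-1}+\big(K-\omega(d)\big)E_{t-1}+d\,\epsilon_t .
\end{aligned}
$$

The first term is at most $R(z)E_t$. The other two form the inner product of $(K-\omega(d),\,d)$ and $(E_{t-1},\,\epsilon_t)$. The former vector has length at most $K$ by (ii), and the latter has length $E_t$. ∎

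#### 4.1.1 Quadratic Regularizer

**Lemma 2.** *Let $C_\Theta=D_\Theta+\max_\Theta q_\Theta-\min_\Theta q_\Theta$. For every $\theta\in\Theta$,*

$$
\sum_{t\le T}\kappa_t^\top(\theta_t-\theta)\le C_\Theta E^\theta_T .
$$

*The same holds on $\Phi$, with $C_\Phi$ defined likewise.*

*Proof.* Use Lemma 1 with the Euclidean norm, $\ell_t=\kappa_t$, $E_t=E^\theta_t$, $R=q_\Theta-\min_\Theta q_\Theta$, $\omega(d)=d^2/D_\Theta$ and $K=D_\Theta$. Expand the quadratic $L_t$ at its constrained minimizer $\theta_t$. The linear term is nonnegative on $\Theta$ and the quadratic term is $\sqrt2E_{t-1}\omega(d)$, which gives (i). Since $d\le D_\Theta$, we have $\omega\le d$, and so $d^2+\omega^2\le2d^2=2K\omega$. ∎

#### 4.1.2 Entropic Regularizer

We use Pinsker's inequality with its fourth-order term [13, 14], reproved in Appendix A.1. For $z,y\in\Delta$ with $y>0$ and $d=\|z-y\|_1$,

$$
\mathrm{KL}(z\|y):=\sum_jz_j\log\frac{z_j}{y_j}\ \ge\ \frac{d^2}{2}+\frac{d^4}{36}. \tag{3}
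$$

**Lemma 3.** *Let $C_{\mathcal X}=\frac{2I}\eta+\frac{\eta I\log J}2$. For every $x\in\mathcal X$,*

$$
\sum_{t\le T}(g_t+w_t)^\top(x-x_t)\le C_{\mathcal X}E^x_T .
$$

*Proof.* Put $c=\eta/2\le1/4$. The update separates over the rows. For row $i$, use Lemma 1 on $\Delta$ with the norm $\|\cdot\|_1$ and

$$
\ell_t=-(g_t+w_t)^{(i)},\quad E_t=E^x_t,\quad R=r,\quad \omega(d)=c\Big(\frac{d^2}2+\frac{d^4}{36}\Big),\quad K=\frac1c .
$$

If $E_{t-1}=0$, condition (i) only says that $z_t$ minimizes $L_t$. Otherwise, let $y\in\Delta$ be proportional to $\exp\big(-(\ell_{1:t-1}+\tilde\ell_t)/(cE_{t-1})\big)$. Then $L_t(z)=cE_{t-1}\mathrm{KL}(z\|y)+\text{const}$, so $z_t=y$ and (3) gives (i).

Since $d\le2$ and $c\le1/4$, we have $\omega\le d^2/6$. Hence $d^2+\omega^2\le d^2+d^4/18=2K\omega$, which is (ii). Finally, use $0\le r\le c\log J$ and add the bounds for the $I$ rows. ∎

### 4.2 Horizon-Fair Regret

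**Theorem 4.** *For every $T$, every sequence of functions and predictions, and every $x^\star\in\mathcal X$, policy (2) satisfies (1) with the constants of Lemmas 2 and 3. These have the following values.*

*(a) For the original policy, with $\rho=(u_{max}/u_{min})^\alpha$,*

$$
C_{\mathcal X}=\frac{2I}\eta+\frac{\eta I\log J}2,\qquad C_\Theta=\Big(1+\sqrt2\,\frac{\rho+1}{\rho-1}\Big)D_\Theta .
$$

*In particular, $C_\Theta<4\sqrt2D_\Theta$ when $\rho\ge2$.*

*(b) If instead $\theta^\circ\in\Theta$, then $C_{\mathcal X}$ is unchanged and $C_\Theta\le(1+\sqrt2)D_\Theta$.*

*The same statements hold for $C_\Phi$, with $\rho=(h_{max}/h_{min})^\beta$.*

*Proof.* Put $v_t=(-\theta_t)^{-1/\alpha}=u_t(x_t)+\kappa_t$, so that $\nabla F_\alpha(v_t)=-\theta_t$. Put also $\hat\theta=-\nabla F_\alpha(\bar u)$, which lies in $\Theta$. The concave function $F_\alpha$ lies below its tangents at $v_t$ and at $\bar u$:

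$$
F_\alpha(\bar u^\star)-F_\alpha(v_t)\le\theta_t^\top(v_t-\bar u^\star),\qquad
F_\alpha(v_t)-F_\alpha(\bar u)\le-\hat\theta^\top(v_t-\bar u).
$$

Add the two inequalities and sum over $t$. Since $\sum_t(v_t-\bar u)=\kappa_{1:T}$ and $\sum_t\theta_t^\top\bar u^\star=\sum_t\bar\theta^\top u_t(x^\star)$, we get

$$
T\big(F_\alpha(\bar u^\star)-F_\alpha(\bar u)\big)\le
\sum_t\kappa_t^\top(\theta_t-\hat\theta)
+\sum_t\theta_t^\top\big(u_t(x_t)-u_t(x^\star)\big)
+\sum_t(\theta_t-\bar\theta)^\top u_t(x^\star).
$$

The first sum is at most $C_\Theta E^\theta_T$ by Lemma 2. The second is at most $\sum_tg_t^\top(x^\star-x_t)$, because the utilities are concave and $\theta_t<0$. Add the corresponding inequality for $F_\beta$, and bound $\sum_t(g_t+w_t)^\top(x^\star-x_t)$ by Lemma 3. This proves (1).

For (a), write $\Theta=[-a,-b]^I$, so that $\rho=a/b$ and $D_\Theta^2=I(a-b)^2$. Then

$$
\max_\Theta q_\Theta-\min_\Theta q_\Theta=\frac{\sqrt2\,I(a^2-b^2)}{D_\Theta}=\sqrt2\,\frac{\rho+1}{\rho-1}\,D_\Theta .
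$$

For (b), note that $0\le q_\Theta\le\sqrt2D_\Theta$ on $\Theta$. ∎

**Discussion.** If $\alpha=0$ or $u_{min}=u_{max}$, then $\Theta$ is a single point and $\theta_t=\hat\theta$. The proof applies with $v_t=u_t(x_t)$ and $\kappa_t=0$, and gives (1) with $C_\Theta=0$. The same goes for $\Phi$, so all $\alpha,\beta\ge0$ are covered.

The conclusions that [1] draws from (1) are unaffected by the new constants. The prediction terms vanish when the predictions are exact, and are $O(1/\sqrt T)$ when the errors are bounded. The two residual terms are exactly those of [1].

Lemma 1 also applies to any nonnegative $\lambda$-strongly convex regularizer on a convex set of diameter $D$, with $\omega(d)=\lambda d^2/2$ and $K=1/\lambda+\lambda D^2/4$. Thus the ordinary Pinsker inequality already proves the theorem with $C_{\mathcal X}$ larger by $\eta I/2$. The fourth-order term in (3) serves only to reach the optimal constant.

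## 5 Necessity of the Corrections

Both results below concern the original policy with $\alpha=\beta=1$, affine functions, zero predictions and the best benchmark in hindsight.

**Proposition 1.** *Let $I\ge1$, let $J$ be even, and let $C<\frac{2I}\eta+\frac{\eta I\log J}2$. For any fixed coefficients of $E^\theta_T$ and $E^\phi_T$, there is an instance with both ranges equal to $[1/5,1]$ on which (1) fails with $C$ in place of $C_{\mathcal X}$.*

So the printed $\sqrt2I/\eta$ must be raised to $2I/\eta$. In the appendix of [1], the strong convexity of the entropic regularizer is overstated by a factor of 2, and another factor of 2 is dropped in the last summation.

**Proposition 2.** *Let $I=J=2$. For every $\rho>1$ close enough to 1, there is an instance with $u_{max}/u_{min}=h_{max}/h_{min}=\rho$ on which (1) fails if the dual coefficients are replaced by $\frac1{17}\frac{\rho+1}{\rho-1}D_\Theta$ and $\frac1{17}\frac{\rho+1}{\rho-1}D_\Phi$.*

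So neither $4\sqrt2$ nor any other absolute multiple of the diameter works for all ranges, and Theorem 4(a) has the right order as $\rho\to1$. The argument in [1] bounds $\|\theta\|_2$ in terms of $D_\Theta$ alone, although $0\notin\Theta$.

## 6 Conclusions

The horizon-fair regret bound of [1] follows from one induction and two tangent inequalities. The short proof also gives the correct constants. In an implementation, centering each dual regularizer inside its box is a one-line change that removes the loss on narrow ranges.

## A Appendix

### A.1 Proof of Inequality (3)

Assume $d>0$. Let $p$ and $q$ be the masses that $z$ and $y$ give to $\{j:z_j>y_j\}$, so that $p-q=d/2$. By the log-sum inequality,

$$
\mathrm{KL}(z\|y)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}
=\int_q^p\frac{p-s}{s(1-s)}\,ds
\ge\int_q^p(p-s)\Big(4+16\big(s-\tfrac12\big)^2\Big)ds .
$$

The triangular weight $p-s$ on $[q,p]$ has mass $d^2/8$ and, once normalized, variance $d^2/72$. The last integral is therefore at least $\frac{d^2}8\big(4+\frac{16d^2}{72}\big)=\frac{d^2}2+\frac{d^4}{36}$. ∎

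### A.2 Proof of Proposition 1

*A sequence of linear gains.* Put $c=\eta/2$. Let $n$ be even, $m=\lfloor n^{2/3}\rfloor$ and $T=n+m$. Fix $a\in\{\pm1\}^J$ with zero sum, and let $e_1$ be the first unit vector. Set $a_t=(-1)^{t+1}a$ for $t\le n$ and $a_t=e_1$ for $t>n$. Let $y_1\in\Delta$ be uniform, and let $y_{t+1}\in\Delta$ be proportional to $\exp(a_{1:t}/(c\sqrt t))$. We estimate

$$
Q=\sum_{t\le T}a_t^\top(e_1-y_t).
$$

In the first $n$ slots the terms $a_t^\top e_1$ cancel. Moreover, $-a_t^\top y_t$ equals $0$ for odd $t$ and $\tanh\big(1/(c\sqrt{t-1})\big)$ for even $t$. These slots contribute $(1+o(1))\sqrt n/c$ as $n\to\infty$.

The function $f(s)=(J-1)/(J-1+e^s)$ is decreasing, with $\int_0^\infty f=\log J$. For $0\le k<m$, slot $n+k+1$ contributes $f\big(k/(c\sqrt{n+k})\big)\ge f\big(k/(c\sqrt n)\big)$. The last $m$ slots thus contribute at least

$$
c\sqrt n\int_0^{m/(c\sqrt n)}f(s)\,ds=(1+o(1))\,c\sqrt n\log J .
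$$

Hence $\liminf_n Q/\sqrt T\ge1/c+c\log J$, and we may fix $n$ with $IQ>C\sqrt T$.

*The instance.* Let $\gamma=\sqrt2$ and let $\delta>0$ be small. Put $b_1=1/\gamma-\delta^2$ and $b_t=1/\gamma$ for $t>1$. Define

$$
u_{it}(x)=b_t+\delta\,a_t^\top(x^{(i)}-y_t),\qquad h_{jt}(x)=b_t .
$$

These functions take values in $[1/5,1]$, so $\Theta=[-5,-1]^I$ and $D_\Theta=4\sqrt I$. Start with uniform rows and with all dual coordinates equal to $-\gamma$.

We claim that the dual vectors never move and that every row of $x_t$ equals $y_t$. Suppose this holds through slot $t$. Then $\kappa_1=\delta^2\mathbf 1$, and $\kappa_\tau=0$ for $1<\tau\le t$. The next dual objective is $\delta^2\big(\frac{\sqrt2}4\|\theta\|_2^2+\mathbf 1^\top\theta\big)$, whose unique minimizer is $-\gamma\mathbf 1$. The same holds for $\phi$. Also, $w_\tau=0$ and every row of $g_\tau$ is $\gamma\delta a_\tau$. Thus $E^x_t=\gamma\delta\sqrt t$, and every row of $x_{t+1}$ is $y_{t+1}$. This proves the claim.

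Both residual terms therefore vanish, and $E^\theta_T,E^\phi_T=O(\delta^2)$. After multiplication by $T$, the proposed bound is $\gamma\delta C\sqrt T+O(\delta^2)$. On the other hand, the benchmark with all rows equal to $e_1$ gives

$$
T\mathcal R_T\ge TI\log\big(1+\delta Q/b_{1:T}\big)=\gamma\delta IQ+O(\delta^2),
$$

which is larger for small $\delta$. ∎

Recentering does not restore the printed primal constant. With $\gamma=3+\sqrt2$, the same example works when the centers are the midpoints of the boxes.

### A.3 Proof of Proposition 2

Put $\delta=(\rho-1)/(\rho+1)$ and $T=\lfloor(1/\delta-1)^2\rfloor$. Take both ranges equal to $[1-\delta,1+\delta]$, so that $D_\Theta=D_\Phi=2\sqrt2\,\delta/(1-\delta^2)$. With $s(x)=x^{(1)}_1-x^{(1)}_2\in[-1,1]$, define

$$
u_{1t}(x)=1+\delta s(x),\qquad u_{2t}(x)=1-(\delta-\delta^3)s(x),\qquad h_{1t}=h_{2t}=1 .
$$

Start with $s(x_1)=1$ and $\theta_1=-\mathbf 1/(1+\delta)$, the corner of $\Theta$ nearest the origin. Then $\kappa_1\ne0$, so $\theta_{t+1}$ is the projection of $-D_\Theta\kappa_{1:t}/(2\sqrt2E^\theta_t)$ onto $\Theta$. Since $\|\kappa_{1:t}\|_2\le\sqrt t\,E^\theta_t$, this vector has norm at most $\delta\sqrt T/(1-\delta^2)\le1/(1+\delta)$. Hence $\theta_t=\theta_1$ for all $t\le T$.

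It follows that $g_t=\frac{\delta^3}{1+\delta}\nabla s$ and $w_t=0$. As $\eta=1/2$, we get $s(x_{t+1})=\tanh(4\sqrt t)>0.99$. Let $\bar s>0.99$ be the average of the $s(x_t)$. A benchmark with $s=0$ shows that

$$
\mathcal R_T\ge-\log(1+\delta\bar s)-\log\big(1-(\delta-\delta^3)\bar s\big)\ge0.98\,\delta^2-O(\delta^3).
$$

On the right side of (1), the residual terms vanish because $\theta_t$ and $h_t$ are constant. The primal term is $O(\delta^3)$. Every coordinate of $\kappa_t$ and $\mu_t$ is at most $2\delta$ in absolute value, so $E^\theta_T,E^\phi_T\le2\sqrt2\,\delta\sqrt T$. With the proposed coefficients, the two dual terms total at most

$$
2\cdot\frac{D_\Theta}{17\delta}\cdot\frac{2\sqrt2\,\delta}{\sqrt T}=\frac{16}{17}\,\delta^2+O(\delta^3).
$$

Since $16/17<0.98$, the bound fails for small $\delta$. ∎
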